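\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tx}{\tilde x}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\relu}{ReLU}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Sample Complexity Separation Between Two and Three Layers That Holds at Every Stationary Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three-layer networks trained by gradient descent learn targets $g(x^TAx)$ in $d$ dimensions with a sample exponent that does not grow with the degree of $g$. Nichani, Damian and Lee, who proved this, conjectured that two-layer networks need $d^{\Omega(p)}$ samples when $g$ has degree $p$. Existing depth separations do not decide the question, because they restrict the size of the shallow network or assume that it is trained to a global optimum. We prove the conjecture for regularized training with neither restriction. From $o(d^p)$ samples, \emph{no stationary point} of the training objective learns the target, at any width, while $\tilde O(d^{p+1})$ samples suffice. This holds for weight decay on a ReLU network whose kink is smoothed by an arbitrarily small amount, and for path-norm penalties with any analytic non-polynomial activation. For the target $\relu(x^TAx)$, no stationary point reaches from $\exp(d^{1/10})$ samples the error that three layers reach from polynomially many. These results follow from a representer theorem for stationary points: for almost all inputs, and for all labels, the sample size bounds the dimension spanned by tensor powers of the first-layer weights. We also prove the conjecture, at all times, for unregularized gradient flow on the hidden layer of a network with bounded activation.
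\end{abstract}

\section{Introduction}

Depth is widely believed to save data. Nichani, Damian and Lee \cite{ndl} gave a model in which this belief can be tested. They showed that a three-layer network, trained layer by layer, learns $f^*(x)=g(x^TAx)$ by first finding the quadratic feature $x^TAx$ and then fitting the link $g$. Under nondegeneracy conditions this takes $\tilde O(d^4)$ samples, or $\tilde O(d^2)$ with a suitable activation, whereas rotation-invariant kernels need $d^{2p}$ samples if $g$ is a polynomial of degree $p$. The natural competitor is a two-layer network, which also learns features. For it they proved a lower bound on width or weight size, and they conjectured \cite[Section 4.2]{ndl} that it needs $d^{\Omega(p)}$ \emph{samples}.

The usual tools do not apply to this conjecture. A wide enough two-layer network approximates $f^*$, so there is no obstruction from expressivity. The learning problem is statistically and computationally easy, so there is no lower bound against all efficient algorithms. One can even train the three-layer network and then copy its predictions into a very wide two-layer network. The conjecture is therefore about what happens when a two-layer network is \emph{trained} on the data. But training with $n\gg d$ samples in the feature learning regime is poorly understood, and it need not end at a global minimum. This leads to the following question:

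\begin{center}
\emph{If width and training time are unlimited, can a two-layer network learn a hierarchical target from as few samples as a three-layer network?}
\end{center}

\subsection{Our contributions}

We answer the question in the negative for regularized training. We do not follow the dynamics. Instead we constrain every point to which they could converge.

\begin{itemize}
\item Theorem \ref{thm:main} is a representer theorem for stationary points. For almost all inputs $x_1,\dots,x_n$, the first-layer weights $w_j$ at any stationary point satisfy $\dim\spn\{w_j^{\otimes t}\}\le 5n(6\sqrt d)^t$ for every $t$. This dimension is also $o(d^t)$ whenever $n=o(d^t)$. The theorem makes no assumption on the width, the labels or the optimizer.

\item Theorem \ref{thm:quad} proves the conjecture for all such points. From $o(d^p)$ samples, none of them does better than the best approximation of $g$ by a polynomial of degree $p-1$. Theorem \ref{thm:upper} shows that $\tilde O(d^{p+1})$ samples suffice, which determines the exponent to within one. Theorems \ref{thm:relu} and \ref{thm:flow} give simpler companion results for the exact ReLU and for gradient flow without regularization.

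\item Theorem \ref{thm:sep} turns the depth separation of \cite{ndl} into a separation in samples, for the same target and input distribution. To learn $\relu(x^TAx)$ to error $\epsilon$, a stationary two-layer network needs $d^{\Omega(\epsilon^{-2/3})}$ samples.
\end{itemize}

The training rules that we do not cover are listed in Section \ref{sec:discussion}.

\subsection{Related Work}

\paragraph{Nonlinear Feature Learning.} The guarantee of \cite{ndl} has been extended to features of higher degree \cite{wnl}, to several features \cite{fu}, and to further compositional targets \cite{dandi,tabanelli}. These works analyze the deep learner. The sample lower bounds they compare with are those for kernels and random features \cite{gmmm}, which do not apply once the first layer is trained. Lower bounds for statistical queries \cite{dplb} and for SGD \cite{barzilai} concern targets whose hidden directions are hard to find.

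\paragraph{Depth Separations.} Most separations show that a shallow approximator must be large \cite{eldan,daniely,safran26,bortolotto}. Optimization-based separations \cite{safranlee,ren23,ndl,ren26} add that the deep network can be trained, but their lower bounds are still about size. The closest work is that of Parkinson, Ongie, Willett, Shamir and Srebro \cite{parkinson}. They prove an exponential sample separation between two and three layers at unlimited width, for a rapidly oscillating target and for learning rules that minimize loss and weight norm globally, or nearly so. Their argument compares the learned network with an interpolator of small norm. An arbitrary stationary point admits no such comparison. We borrow their argument in Theorem \ref{thm:relu}(b).

\paragraph{Representer Theorems.} Norm-regularized two-layer networks have a global minimizer with $O(n)$ neurons \cite{rosset,bach,parhi}. For the ReLU, de Dios and Bruna \cite{dedios} bound the support of minimizers through the hyperplane arrangement of the data. For a fixed dictionary in general position the lasso has at most $n$ active variables \cite{tibshirani}, and Theorem \ref{thm:relu}(a) adapts that idea. The difficulty in Theorem \ref{thm:main} is that the dictionary is chosen after the data, so its general position cannot be assumed. Our proof uses dimension in o-minimal structures \cite{vdd,pillay} and Petridis's proof of Pl\"unnecke's inequality \cite{petridis}, whose linear analogue appears in \cite{lecouvey}. We pass from rank to test error by flattening a tensor. This is a classical method \cite{nw}, and Bruna \cite{bruna} has used tensor rank to study shallow approximation of hierarchical targets.

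\section{Preliminaries}

\subsection{Problem Setup}

\paragraph{Data distribution.} The inputs $x_1,\dots,x_n$ are i.i.d.\ from a distribution $\nu$. In Section \ref{sec:main}, $\nu$ is any distribution with a density on $\R^d$ or on the sphere $\mathcal S^{d-1}(\sqrt d)$, with $d\ge2$. In Sections \ref{sec:examples} and \ref{sec:sep} it is uniform on that sphere, as in \cite{ndl}. The labels $y_i\in\R$ are arbitrary unless stated otherwise. We write $\tx=(x,1)$.

\paragraph{Two-layer neural network.} A network of width $m$ has parameters $\theta=(a_j,u_j)_{j\le m}$, with $a_j\in\R$ and $u_j=(w_j,b_j)\in\R^d\times\R$. Both layers are trained on
\begin{equation}\label{eq:objective}
\cL(\theta)=\frac1{2n}\sum_{i=1}^n\big(f(x_i;\theta)-y_i\big)^2+\lambda\,\mathrm{Pen}(\theta),\qquad\lambda>0.
\end{equation}
We consider two models.

\emph{Model W (weight decay).} Fix $\tau>0$ and let $\sigma(z)=\tau\log(1+e^{z/\tau})$. Set
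\[
f(x;\theta)=\sum_{j=1}^m a_j\norm{u_j}\,\sigma\Big(\frac{\ip{u_j,\tx}}{\norm{u_j}}\Big),\qquad \mathrm{Pen}(\theta)=\frac12\norm\theta^2,
\]
where a neuron with $u_j=0$ outputs zero. Each hidden unit is positively homogeneous in $u_j$ and lies within $\tau\norm{u_j}$ of $\relu(\ip{u_j,\tx})$. We only require the smoothing to be small: $\tau\max_i|y_i|\le\lambda$.

\emph{Model P (path penalty).} Let $\sigma:\R\to\R$ be real analytic and not a polynomial. Examples are tanh, sigmoid, softplus, GELU, SiLU and sine. Let $R(u)=\psi(\norm u)$, where $\psi\ge0$ is continuous on $[0,\infty)$ and analytic on $(0,\infty)$, with $\psi'>0$ there. Set
\[
f(x;\theta)=\sum_{j=1}^m a_j\sigma(\ip{u_j,\tx}),\qquad \mathrm{Pen}(\theta)=\sum_{j=1}^m|a_j|R(u_j).
\]
The choice $R(u)=\norm u$ is the path norm, to which weight decay reduces for the ReLU.

\paragraph{Training Algorithm.} We assume only that training ends at a stationary point.

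\begin{definition}[Stationary point]
Neuron $j$ is \emph{active} if $a_j\ne0$ and $u_j\ne0$. We call $\theta$ \emph{stationary} if $\nabla_{(a_j,u_j)}\cL(\theta)=0$ for every active $j$.
\end{definition}

This includes all global minima, local minima and saddle points, and all Clarke critical points. Under standard step size and boundedness conditions, the limit points of the stochastic subgradient method are Clarke critical \cite{davis}.

\subsection{Technical definitions}

\begin{definition}[Rank of a network]
For $t\ge1$, let $\rk_t(\theta):=\dim\spn\{w_j^{\otimes t}: j\text{ active}\}$.
\end{definition}

The rank is at most the number of distinct directions $w_j$, and it ignores the sizes of the weights. A very wide network with generic weights has $\rk_t=\binom{d+t-1}{t}\approx d^t/t!$.

\subsection{Notation}

For functions, $\norm\cdot$ and $\ip{\cdot,\cdot}$ refer to $L^2(\nu)$. We write $\He_q$ for the monic Hermite polynomials and $\hat g_q=\E[g(Z)\He_q(Z)]/\sqrt{q!}$, where $Z\sim\cN(0,1)$. Asymptotics are as $d\to\infty$. The symbols $O$ and $\lesssim$ hide constants that are independent of $d,n,m$ and $\theta$, and $\tilde O$ also hides logarithms.

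\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix an instance of Model W or Model P. With probability one over $x_1,\dots,x_n$, the following holds simultaneously for all labels, all admissible $\lambda$, all widths $m$, all stationary points $\theta$ of \eqref{eq:objective} and all $t\ge1$:
\begin{equation}\label{eq:main}
\rk_t(\theta)\le\min\Big\{5n\,(6\sqrt d)^t,\ \ (2t^2+36)\,d^t\Big(\frac n{d^t}\Big)^{\frac1{t+1}}\Big\}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:main}. We make three comments.

\begin{enumerate}
\item The first bound has absolute constants and is useful for growing $t$. The second has the right threshold for fixed $t$: if $n=o(d^t)$, the weights span a vanishing fraction of the symmetric $t$-tensors.
\item The exceptional event does not depend on the labels. The theorem therefore applies even if the initialization and hyperparameters are chosen with knowledge of the target. If a network is initialized at an accurate solution of large rank and trained to convergence on too few samples, it loses that solution.
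\item There is no bound on the norm of $\theta$, and the regularization may be arbitrarily weak.
\end{enumerate}

\subsection{Proof Sketch}

Let $r\in\R^n$ be the rescaled residual. Stationarity makes every active neuron a critical point of $\sum_ir_i\sigma(\ip{u,\tx_i})\mp R(u)$ with critical value zero. Each neuron thus imposes one equation on $r$, which suggests that there are at most $n$ neurons. However, the equations can be dependent, and the $nd$ random input coordinates are far too few to make $m\gg nd$ equations generic. We show in three steps that so many dependencies force a low rank.

\emph{Step 1.} Generic inputs can be moved freely without breaking the equations, if $r$ and the neurons move with them. We differentiate along such a motion. The motion of the neurons drops out, because they are critical points. It follows that the $nd$ vectors $(\partial_{x_{ik}}\sigma(\ip{u_j,\tx_i}))_j$ span only $O(n)$ dimensions.

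\emph{Step 2.} Regard these vectors as functions on the set of neurons. They span $VP$, where $V$ is spanned by the functions $j\mapsto\sigma'(\ip{u_j,\tx_i})$ and $P$ consists of the linear functions of $w_j$. By Pl\"unnecke's inequality, a subspace that grows slowly under one multiplication by $P$ contains one that grows slowly under $t$ of them. So, apart from a set of neurons of small rank, $VP$ is $K$ times larger than $V$, for a parameter $K$. Hence the matrix $[\sigma'(\ip{u_j,\tx_i})]$ has rank $O(n/K)$.

\emph{Step 3.} A basis of $O(n/K)$ neurons has only $O(nd/K)$ parameters, which is $O(d/K)$ per sample. Some input can therefore move on a manifold of codimension $O(d/K)$ while half of the neurons remain linear combinations of the basis. A Taylor expansion along this manifold bounds the span of their tensor powers.

\section{Examples}\label{sec:examples}

As in \cite{ndl}, let $f^*(x)=g(x^TAx)$, where $A$ is symmetric, $\operatorname{Tr}A=0$ and $\E[(x^TAx)^2]=1$. Put $\kappa=\sqrt d\,\norm A_{op}$. Then $\kappa=\Theta(1)$ for Wigner matrices and for well-conditioned matrices of rank $\Theta(d)$. The link $g$ is fixed, continuous and of polynomial growth, and $p\ge1$ is a fixed integer. We say that a family of networks $f$ \emph{fails at degree $p$} if, uniformly over the family,
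\begin{equation}\label{eq:fail}
\norm{f-f^*}^2\ge\sum_{q\ge p}\hat g_q^2-o(1).
\end{equation}
The sum is positive unless $g$ is a polynomial of degree less than $p$. The proofs for this section are in Appendix \ref{app:examples}.

\subsection{Functions of quadratic features}

\begin{theorem}\label{thm:quad}
Suppose that $\kappa=O(1)$ and $n=o(d^p)$, or that $n=o\big((\sqrt d/\kappa^2)^p\big)$. Then, with probability one, the family of all stationary points of Model W or Model P, over all widths, labels and admissible $\lambda$, fails at degree $p$.
\end{theorem}

For example, let $g(z)=z+\He_p(z)/\sqrt{p!}$ with $p\ge2$. Three layers learn this target from $\tilde O(d^4)$ samples \cite{ndl}. From $o(d^p)$ samples, every stationary two-layer network has error at least $1-o(1)$. The exponent $p$ cannot be increased by more than one.

\begin{theorem}\label{thm:upper}
Let $g$ be a polynomial of degree $p$, $\kappa=O(1)$, $y_i=f^*(x_i)$, $m\ge d^{p+1}$ and $\lambda=d^{-(p+1)/2}$. Consider Model W with $\tau\norm{f^*}_\infty\le\lambda$, or Model P with Lipschitz $\sigma$ and $R(u)=1+\norm u^2$. With probability $1-o(1)$, every global minimizer satisfies
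\[
\norm{f(\cdot;\theta)-f^*}^2\le\tilde O(d^{p+1}/n)+O(d^{-1/2}).
\]
\end{theorem}

Training the first layer thus roughly halves the kernel exponent $2p$. A third layer removes the dependence on $p$.

\subsection{Other training rules}

The next two results concern settings outside Theorem \ref{thm:main}, and their proofs are more elementary. In both, $\kappa=O(1)$ and $y_i=f^*(x_i)$.

\begin{theorem}[Exact ReLU]\label{thm:relu}
Let $f=\sum_ja_j\relu(\ip{u_j,\tx})$ have any width, and let the objective be the square loss plus $\frac12\sum_j\lambda_j(a_j^2+\norm{u_j}^2)$. Let $n=o(d^p)$.
\begin{itemize}
\item[(a)] For all inputs and almost every $(\lambda_j)\in(0,\infty)^m$, each Clarke critical point has at most $n$ active neurons, and these points fail at degree $p$.
\item[(b)] If all $\lambda_j$ equal $\lambda>0$, then with probability $1-o(1)$ the global minimizers, for all $\lambda$, fail at degree $p$.
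\end{itemize}
\end{theorem}

\begin{theorem}[No regularization]\label{thm:flow}
Let $\sigma$ be nonconstant with $\sigma,\sigma',\sigma''$ bounded. Let $f=\frac\alpha m\sum_j(-1)^j\sigma(\ip{u_j,\tx})$, where the even width $m$ and the scale $\alpha>0$ depend arbitrarily on $d$. Initialize $u_{2j-1}=u_{2j}=(w,0)$ with $w\sim\cN(0,I/d)$, independently for each pair, and train the $u_j$ by gradient flow on the square loss. If $n\le d^{p/2-1}$, then with probability $1-o(1)$ the entire trajectory fails at degree $p$.
\end{theorem}

This covers the mean-field scale $\alpha=1$, the kernel scale $\alpha=\sqrt m$, and every other scale. A scale large enough to represent $f^*$ is already large enough to make training lazy in the sense of \cite{chizat}.

\section{A Sample Complexity Depth Separation}\label{sec:sep}

We now take the target of \cite[Theorem 4]{ndl}. For even $d$ and orthogonal $O$, let
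\[
f^*(x)=\relu(x^TAx)-c_0,\qquad A=\frac1{\sqrt d}\,O\begin{pmatrix}0&I_{d/2}\\I_{d/2}&0\end{pmatrix}O^T,
\]
where $c_0$ makes $f^*$ centered. That theorem shows that layer-wise gradient descent on a three-layer network reaches squared error $\tilde O(d^{-1/6})$ from $d^{25/6}$ samples in polynomial time.

\begin{theorem}\label{thm:sep}
There is an absolute constant $c>0$ such that the following holds for all sufficiently large even $d$. Let $2\le q\le d^{1/3}$ be an integer and let $n\le d^{q/8}$. With probability one, every stationary point of Model W or Model P, for every width, labels and admissible $\lambda$, satisfies
\[
\norm{f(\cdot;\theta)-f^*}^2\ge c\,q^{-3/2}.
\]
In particular, if $n\le\exp(d^{1/10})$ then the error is at least $c\,d^{-3/20}\gg d^{-1/6}$.
\end{theorem}

The proof is in Appendix \ref{app:sep}.

\paragraph{Remarks.} For $d^{-1/2}\lesssim\epsilon\ll1$, error $\epsilon$ requires $d^{\Omega(\epsilon^{-2/3})}$ samples. The lower bound in \cite{ndl} left open that a very large two-layer network, trained for a very long time, could match three layers from the same data. Theorem \ref{thm:sep} excludes this for both models, when they are trained to convergence. Its proof also shows that approximation alone requires width $d^{\Omega(\epsilon^{-2/3})}$, with no restriction on the weights.

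\section{Discussion}\label{sec:discussion}

We showed that the sample size limits the rank of every stationary point of a regularized two-layer network, and that this limit separates two layers from three. Several cases remain open. Theorem \ref{thm:main} concerns exact stationary points. It gives no rate at which training approaches them, and it says nothing about early stopping. We do not cover unregularized training of both layers, squared-norm weight decay with a non-homogeneous activation, or non-optimal critical points of the exact ReLU with equal decay rates. Finally, we do not know whether the right side of \eqref{eq:main} can be replaced by $O(n)$, or whether the number of distinct neurons is itself $O(n)$. The latter would turn every width lower bound for two-layer networks with unrestricted weights into a sample lower bound.

\appendix

\section{Preliminaries on Definable Dimension}\label{app:dim}

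We need a way to count parameters that behaves like transcendence degree and allows the function $\sigma$. Expand the ordered real field by the restrictions of $\sigma$ to $[-N,N]$ and, in Model P, of $\psi$ to $[1/N,N]$, for $N\in\mathbb N$. This is a reduct of the field with restricted analytic functions, so it is o-minimal \cite{vdd86}. For a finite tuple $B$ of reals, a set is \emph{$B$-definable} if a first-order formula with parameters from $B$ describes it. All equations below involve $\sigma$, $\psi$ and their derivatives near a given point. They are definable once restricted to a small rational box around that point, and we make such restrictions without comment.

For a tuple $\xi$, let $\dim(\xi/B)$ be the least dimension of a $B$-definable set containing $\xi$, and let $\dim\xi=\dim(\xi/\emptyset)$. We use three standard facts; see \cite[Section 1]{pillay} and \cite[Chapters 4 and 7]{vdd}.

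\begin{itemize}
\item[(D1)] $\dim(\xi,\xi'/B)=\dim(\xi/B)+\dim(\xi'/B,\xi)$. Consequently, adding $k$ reals to $B$ lowers $\dim(\xi/B)$ by an amount between $0$ and $k$.
\item[(D2)] For every $t$, $\xi$ lies on a $B$-definable $C^t$ manifold $Y$ of dimension $\dim(\xi/B)$. If $B'\supseteq B$ and $\dim(\xi/B')=\dim(\xi/B)$, then every $B'$-definable set containing $\xi$ contains a neighborhood of $\xi$ in $Y$.
\item[(D3)] Let $d_0\in\{d-1,d\}$ be the dimension of the input space. With probability one, $\dim((x_i)_{i\in I})=|I|d_0$ for every $I\subseteq[n]$.
\end{itemize}

In (D2), $Y$ comes from cell decomposition. The points of a $B'$-definable subset of $Y$ that are not interior to it form a $B'$-definable set of lower dimension, which cannot contain $\xi$. Fact (D3) holds because there are countably many $\emptyset$-definable sets, and those of lower dimension are null. It is the only property of the inputs used in Theorem \ref{thm:main}.

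\section{Proofs for Section \ref{sec:main}}\label{app:main}

\subsection{The stationarity equations}

Fix a stationary $\theta$. In Model W, we rescale each active $u_j$ to unit norm and set $R\equiv1$. This does not change $\rk_t$. Write $z_{ij}=\ip{u_j,\tx_i}$ and $r_i=(y_i-f(x_i;\theta))/(n\lambda)$.

\begin{lemma}\label{lem:kkt}
For every active $j$ there are $\varepsilon_j\in\{\pm1\}$ and $\beta_j\ne0$ such that
\begin{align}
\sum_ir_i\sigma(z_{ij})&=\varepsilon_jR(u_j),\label{eq:level}\\
\sum_ir_i\sigma'(z_{ij})\tx_i&=\beta_ju_j.\label{eq:crit}
\end{align}
In Model P, $\beta_ju_j=\varepsilon_j\nabla R(u_j)$.
\end{lemma}

\begin{proof}
In Model P these are the equations $\partial_{a_j}\cL=0$ and $\nabla_{u_j}\cL=0$, with $\varepsilon_j=\operatorname{sign}a_j$. We have $\beta_j\ne0$ because $\psi'>0$.

In Model W, put $\Phi(u)=\sum_ir_i\sigma(\ip{u,\tx_i})$, and let $\ell_j$ be the norm of $u_j$ before rescaling. The derivatives in $a_j$ and in $\ell_j$ give $a_j=\ell_j\Phi(u_j)$ and $\ell_j=a_j\Phi(u_j)$. Hence $\Phi(u_j)=\pm1$, which is \eqref{eq:level}. The derivatives along the unit sphere give \eqref{eq:crit} for some $\beta_j$.

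Let $\mathbf f=(f(x_i;\theta))_i$. Summing over active neurons gives $\ip{r,\mathbf f}=\sum_ja_j^2\ge0$. Hence $\norm{y-\mathbf f}\le\norm y$, and so $\norm r_1\le\max_i|y_i|/\lambda\le1/\tau$. The function $\sigma(z)-z\sigma'(z)$ is $\tau$ times the binary entropy of $\sigma'(z)$, so it lies in $[0,\tau\log2]$. Therefore $|\varepsilon_j-\beta_j|=|\sum_ir_i(\sigma(z_{ij})-z_{ij}\sigma'(z_{ij}))|\le\log2<1$.
\end{proof}

The rest of the proof uses only Lemma \ref{lem:kkt} and (D3). Both survive the deletion of samples with $r_i=0$, and the bounds in \eqref{eq:main} increase with $n$. So we assume that $r_i\ne0$ for all $i$. If no sample remains, then \eqref{eq:crit} shows that no neuron is active. Thus we also assume $n\ge1$.

Fix $t$, and choose a set $J$ of $\rk_t(\theta)$ active neurons whose tensors $w_j^{\otimes t}$ are linearly independent. We regard $\R^J$ as an algebra under the entrywise product. For subspaces $E,F\subseteq\R^J$, let $EF$ be the span of all products $ef$, and let $E^0$ be the constants. Define
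\[
s_i=(\sigma'(z_{ij}))_{j\in J},\qquad V=\spn\{s_1,\dots,s_n\},\qquad Wv=(\ip{w_j,v})_{j\in J},\qquad P=\{Wv:v\in\R^d\}.
\]
Linear independence means that $P^t=\R^J$. Since every $w_j$ is nonzero, $P$ is spanned by invertible elements, and so is each $P^\ell$. These properties persist when we restrict to a subset of $J$.

\subsection{Step 1: input gradients span few dimensions}

\begin{lemma}\label{lem:small}
$\dim(VP)\le2n$.
\end{lemma}

\begin{proof}
Let $X=(x_i)_{i\le n}$ and $\xi=(X,r,(u_j)_{j\in J})$. Let $Y$ be a $C^1$ manifold given by (D2) for $\xi$ and $B=\emptyset$. Near $\xi$ on $Y$, each $x_i$ lies in the input space, the equations \eqref{eq:level} hold, and in Model W each $u_j$ has unit norm. Also by (D2), the differential of the projection from $Y$ to the $X$ coordinates has constant rank near $\xi$. The image of a small neighborhood, cut out by a rational box, is then a $\emptyset$-definable set that contains $X$ and whose dimension is this rank. By (D3) the rank is $nd_0$.

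Fix $i$ and a vector $v$ tangent to the input space at $x_i$. We have shown that $Y$ has a tangent vector $(\dot X,\dot r,\dot u)$ at $\xi$ with $\dot x_i=v$ and $\dot x_l=0$ for $l\ne i$. Differentiating \eqref{eq:level} along it and using \eqref{eq:crit} gives, for all $j\in J$,
\[
\sum_l\dot r_l\,\sigma(z_{lj})+r_i\sigma'(z_{ij})\ip{w_j,v}+\ip{\beta_ju_j-\varepsilon_j\nabla R(u_j),\dot u_j}=0.
\]
The last term is zero. In Model P this follows from Lemma \ref{lem:kkt}, and in Model W from $\nabla R=0$ and $\dot u_j\perp u_j$. As $r_i\ne0$, the product $s_i\,(Wv)$ lies in the span of the $n$ vectors $(\sigma(z_{lj}))_{j\in J}$. If the input space is the sphere, the normal directions contribute $n$ further vectors $s_i\,(Wx_i)$.
\end{proof}

\subsection{Step 2: the derivative matrix has low rank}

\begin{lemma}\label{lem:plunnecke}
Suppose a nonzero subspace $E\subseteq\R^J$ satisfies $\dim(EP)=K_0\dim E$, and $\dim(E'P)\ge K_0\dim E'$ for all subspaces $E'\subseteq E$. Then $\dim(EP^t)\le K_0^t\dim E$.
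\end{lemma}

\begin{proof}
We follow \cite{petridis}. We claim that $\dim(EPC)\le K_0\dim(EC)$ for every subspace $C$ spanned by invertible elements. This is clear for $C=0$. Suppose it holds for $C'$, and let $C=C'+\R c$ with $c$ invertible. Put $E'=\{e\in E:ec\in EC'\}$. Then $\dim(EC)=\dim(EC')+\dim E-\dim E'$. Since $E'Pc\subseteq EPc\cap EPC'$,
\[
\dim(EPC)\le\dim(EPC')+\dim(EP)-\dim(E'P)\le K_0\big(\dim(EC')+\dim E-\dim E'\big).
\]
This proves the claim. Now apply it to $C=P^0,\dots,P^{t-1}$.
\end{proof}

\begin{lemma}\label{lem:prune}
For every $K\ge1$ there is $J'\subseteq J$ with $|J\setminus J'|\le nK^t$ such that the matrix $S=[\sigma'(z_{ij})]_{i\le n,\,j\in J'}$ has rank $\rho\le2n/K$.
\end{lemma}

\begin{proof}
Start from $J'=J$, and always view $V$ and $P$ as restricted to the current $J'$. Suppose $V\ne0$ and $\dim(VP)\le K\dim V$. Choose a nonzero subspace $E\subseteq V$ that minimizes $\dim(EP)/\dim E$. Let $\supp E$ be the set of coordinates on which $E$ is not identically zero. Since $EP^t=E\,\R^{J'}=\R^{\supp E}$, Lemma \ref{lem:plunnecke} gives $|\supp E|\le K^t\dim E$. Delete $\supp E$ from $J'$. This lowers $\dim V$ by at least $\dim E$.

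Repeat as long as possible. Initially $\dim V\le n$, so at most $nK^t$ neurons are deleted in total. At the end $K\dim V\le\dim(VP)\le2n$ by Lemma \ref{lem:small}, and $\dim V$ is the rank of $S$.
\end{proof}

\subsection{Step 3: moving one input}

\begin{lemma}\label{lem:move}
If $4\le K\le d$, then the set $J'$ of Lemma \ref{lem:prune} satisfies
\[
|J'|\le\min\big\{4n(34d/K)^t,\ \ n+(2t^2+34)\,d^t/K\big\}.
\]
\end{lemma}

\begin{proof}
\emph{Few samples.} Suppose $n<8(d+1)$. By \eqref{eq:crit}, each $w_j$ is a multiple of the image of the $j$th column of $S$ under one fixed linear map. So $\{w_j\}_{j\in J'}$ spans at most $\min\{d,\rho\}$ dimensions, and $\rho\le32d/K$. Hence $|J'|\le\min\{d,32d/K\}^t$, which implies both bounds. From now on $n\ge8(d+1)$ and $J'\ne\emptyset$.

\emph{Choosing an input.} Reorder the samples so that rows $1,\dots,\rho$ and a set $J_0$ of $\rho$ columns form an invertible submatrix of $S$. Note that $\rho\le n/2$. Let $B_i$ consist of $(u_k)_{k\in J_0}$ and $x_1,\dots,x_{i-1}$. Define the nonnegative integers
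\[
e_i=d_0-\dim(x_i/B_i),\qquad\delta_{ij}=\dim(x_i/B_i)-\dim(x_i/B_i,u_j)\quad(j\in J').
\]
By (D1) and (D3),
\begin{align*}
\sum_ie_i&=\dim X-\dim(X/B_1)\le\rho(d+1),\\
\sum_i\delta_{ij}&=\dim(X/B_1)-\dim(X/B_1,u_j)\le d+1.
\end{align*}
So fewer than $n/4$ indices $i$ have $e_i>4\rho(d+1)/n$. Likewise, fewer than $2(d+1)\le n/4$ indices $i$ have $\delta_{ij}>0$ for more than half of the $j\in J'$. Hence there is an index $i>\rho$ with
\[
e_i\le8(d+1)/K\qquad\text{and}\qquad|J''|\ge|J'|/2,\quad\text{where }J''=\{j\in J':\delta_{ij}=0\}.
\]
Fix it. Let $Y\subseteq\R^d$ be a $C^{t+1}$ manifold given by (D2) for $x_i$ and $B_i$. Let $T$ be its tangent space at $x_i$ and let $N=T^\perp$. Then
\[
e:=\dim N\le e_i+1\le\Delta:=17d/K.
\]
All vectors are now restricted to $J''$. Put $P_T=\{Wv:v\in T\}$ and $P_N=\{Wv:v\in N\}$, so that $P=P_T+P_N$.

\emph{Relations that persist on $Y$.} Let $j\in J''$. Column $j$ of $S$ is a combination of the columns in $J_0$. Its coefficients $c_{jk}$ are determined by the first $\rho$ rows, so they are definable over $(B_i,u_j)$. The equation
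\[
\sigma'(\ip{u_j,\tx})=\sum_{k\in J_0}c_{jk}\,\sigma'(\ip{u_k,\tx})
\]
holds at $x=x_i$. Since $\delta_{ij}=0$, (D2) shows that it holds for all $x\in Y$ near $x_i$. For such $x$, the vector $s(x)=(\sigma'(\ip{u_j,\tx}))_{j\in J''}$ therefore stays in a fixed subspace $V_0$ of dimension at most $\rho$.

Let $D_\ell=(\sigma^{(\ell+1)}(z_{ij}))_{j\in J''}$. If the $j$th entry of $D_\ell$ is zero, then (D2) shows that $\sigma^{(\ell+1)}(\ip{u_j,\tx})=0$ near $x_i$ on $Y$. The zeros of $\sigma^{(\ell+1)}$ are isolated, because $\sigma$ is analytic and not a polynomial. So $\ip{w_j,x}$ is constant near $x_i$ on $Y$, and $w_j\perp T$. Consequently multiplication by $D_\ell$ is injective on $P_T^\ell$ for every $\ell\ge1$.

\emph{Taylor expansion.} Near $x_i$, the manifold $Y$ is a graph $\{x_i+v+\gamma(v):v\in T\}$, where $\gamma$ takes values in $N$ and vanishes at $0$ together with its first derivative. For $v\in T$ and small $\eta\in\R$,
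\[
s\big(x_i+\eta v+\gamma(\eta v)\big)=\sum_{k=0}^t\frac{D_k}{k!}\big(\eta\,Wv+W\gamma(\eta v)\big)^k+o(\eta^t).
\]
The expansion of $W\gamma(\eta v)$ starts at order $\eta^2$ and has coefficients in $P_N$. For $1\le\ell\le t$, the coefficient of $\eta^\ell$ on the left lies in $V_0$. Thus
\[
D_\ell\,(Wv)^\ell\in V_0+\sum_{b\ge1,\ a+2b\le\ell}D_{a+b}\,P_T^aP_N^b.
\]
The powers $(Wv)^\ell$, $v\in T$, span $P_T^\ell$. Writing $h_\ell=\dim P_T^\ell$, we get $h_0=1$ and
\begin{equation}\label{eq:rec}
h_\ell\le\rho+\sum_{b\ge1,\ a+2b\le\ell}h_a\,e^b\qquad(1\le\ell\le t).
\end{equation}

\emph{The two bounds.} We claim that $h_\ell\le n(2\Delta)^\ell$. If this holds for smaller indices, then \eqref{eq:rec} and $\Delta\ge1$ give
\[
h_\ell\le\frac n2+2n(2\Delta)^\ell\sum_{b\ge1}(4\Delta)^{-b}\le\Big(\frac14+\frac23\Big)n(2\Delta)^\ell.
\]
Hence $|J''|=\dim P^t\le\sum_{a\le t}h_a\Delta^{t-a}\le2n(2\Delta)^t$, which gives the first bound.

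For the second, take $\ell=t$ in \eqref{eq:rec}. The sum has at most $t^2$ terms, each at most $d^{a+b}\le d^{t-1}$. Since $P^t=P_T^t+P_NP^{t-1}$,
\[
|J''|\le h_t+e\,d^{t-1}\le n/2+t^2d^{t-1}+17d^t/K.
\]
Multiply by two and use $K\le d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $\rk_t(\theta)\le nK^t+|J'|$, and trivially $\rk_t(\theta)\le d^t$. If $d\ge36$, take $K=6\sqrt d$. Then $34d/K\le6\sqrt d$, and Lemma \ref{lem:move} gives the first bound. If $d<36$, that bound exceeds $d^t$. For the second bound take $K=(d^t/n)^{1/(t+1)}\le d$. If $K<4$, the bound exceeds $d^t$. Otherwise $n\le nK^t=d^t/K$, and Lemma \ref{lem:move} gives $\rk_t(\theta)\le(2t^2+36)d^t/K$.
\end{proof}

\section{Proofs for Section \ref{sec:examples}}\label{app:examples}

For $S\subseteq[d]$, write $x^S=\prod_{i\in S}x^{(i)}$, where $x^{(i)}$ is the $i$th coordinate. These monomials are pairwise orthogonal spherical harmonics, with $\norm{x^S}^2=\chi_{|S|}:=\prod_{l<|S|}\frac d{d+2l}\le1$. Let $f=\sum_j\phi_j(\ip{w_j,x})$ be a finite sum of continuous ridge functions. By the Funk--Hecke formula, for each $t$ there are numbers $c_j$ such that
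\begin{equation}\label{eq:fh}
\ip{f,x^S}=\sum_jc_j\,w_j^S\qquad\text{whenever }|S|=2t.
\end{equation}
We write $\rk_t$ for $\dim\spn\{w_j^{\otimes t}\}$ for any such sum.

\subsection{Proof of Theorem \ref{thm:quad}}

Let $h(x)=x^TAx$. The normalization gives $\norm A_F^2=\frac{d+2}{2d}$. A traceless symmetric matrix has zero diagonal in some orthonormal basis, and we work in that basis. Let $F_q$ be the multilinear part of $h^q$:
\[
F_q(x)=\sum_{i_1,\dots,i_{2q}\text{ distinct}}A_{i_1i_{q+1}}\cdots A_{i_qi_{2q}}\;x^{\{i_1,\dots,i_{2q}\}}.
\]

\begin{lemma}\label{lem:corr}
For every finite sum $f$ of continuous ridge functions, $|\ip{f,F_q}|\le(2q)^{2q}\sqrt{\rk_q}\,\norm A_{op}^q\norm f$.
\end{lemma}

\begin{proof}
Assign each element of $[d]$ independently and uniformly to one of $2q$ classes $C_1,\dots,C_{2q}$. Let $M$ be the matrix with rows indexed by $C_1\times\dots\times C_q$, columns indexed by $C_{q+1}\times\dots\times C_{2q}$, and entries $\ip{f,x^{\{i_1,\dots,i_{2q}\}}}$. By \eqref{eq:fh} its rank is at most $\rk_q$. By Bessel's inequality, $\norm M_F\le\norm f$. A tuple of distinct indices has $i_l\in C_l$ for all $l$ with probability $(2q)^{-2q}$, so
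\[
\ip{f,F_q}=(2q)^{2q}\,\E\big\langle M,\ A_{C_1,C_{q+1}}\otimes\dots\otimes A_{C_q,C_{2q}}\big\rangle.
\]
The Kronecker product has operator norm at most $\norm A_{op}^q$, and $M$ has nuclear norm at most $\sqrt{\rk_q}\norm f$.
\end{proof}

\begin{lemma}\label{lem:criterion}
Suppose $\norm A_{op}\to0$. A family of networks fails at degree $p$ if, for each fixed $q\ge p$, $|\ip{f,F_q}|\le o(1)(1+\norm f)$ uniformly over the family.
\end{lemma}

\begin{proof}
The Wasserstein distance from the law of $h$ to $\cN(0,1)$ is $O(\norm A_{op})$ \cite{ndl}, and each moment of $h$ is bounded by hypercontractivity. So $\E\phi(h)\to\E\phi(Z)$ for every continuous $\phi$ of polynomial growth.

We first show that $\norm{F_q-\He_q(h)}\to0$. The harmonic $F_q$ is orthogonal to all polynomials of degree less than $2q$. By sign symmetry it is also orthogonal to each non-multilinear monomial of degree $2q$. Thus $\ip{\He_q(h),F_q}=\norm{F_q}^2$, and
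\[
\norm{F_q-\He_q(h)}^2=q!+o(1)-\norm{F_q}^2.
\]
Let $A_\circ$ be the tensor $A^{\otimes q}$ with all entries that have a repeated index set to zero. Then $\norm{F_q}^2=\chi_{2q}\sum_\pi\ip{A_\circ,\pi A_\circ}$, where $\pi$ runs over permutations of the $2q$ axes. Since $A$ has zero diagonal and $\sum_i(\sum_kA_{ik}^2)^2\le\norm A_{op}^2\norm A_F^2$, we have $\norm{A^{\otimes q}-A_\circ}_F\to0$. Each $\ip{A^{\otimes q},\pi A^{\otimes q}}$ is a product of traces of even powers of $A$, and so is nonnegative. It equals $\norm A_F^{2q}$ for $2^qq!$ permutations. Hence $\norm{F_q}^2\ge q!-o(1)$, as needed.

Fix $Q\ge p$ with $v:=\sum_{q=p}^Q\hat g_q^2>0$; if there is none, \eqref{eq:fail} is trivial. Let $G=\sum_{q=p}^Q\hat g_qF_q/\sqrt{q!}$. Then $\norm G^2\to v$ and $\ip{f^*,G}\to v$. By the hypothesis and $\norm{f^*}=O(1)$,
\[
\norm{f-f^*}\,\norm G\ge\ip{f^*-f,G}\ge v-o(1)\big(1+\norm{f-f^*}\big).
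\]
So $\norm{f-f^*}^2\ge v-o(1)$. Finally let $Q\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quad}]
By Lemmas \ref{lem:corr} and \ref{lem:criterion}, it suffices to show that $\rk_q(\theta)(\kappa^2/d)^q\to0$ uniformly for each $q\ge p$. If $\kappa=O(1)$ and $n=o(d^p)$, this follows from the second bound in \eqref{eq:main}. In the other case $\kappa^2/\sqrt d\to0$, and the first bound gives $5n(6\kappa^2/\sqrt d)^q\to0$. In both cases $\norm A_{op}\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Let $\phi=\sigma$ in Model P and $\phi=\relu$ in Model W. The function $\varphi_b(v)=\E\,\phi(\sqrt vZ+b)$ is smooth for $v>0$. By the heat equation, $\varphi_b^{(k)}(1)=2^{-k}\partial_b^{2k}\varphi_b(1)$. Since $\phi$ is not a polynomial, for each $k\le p$ we can fix $b$ for which this number is nonzero.

For $0\le l\le p$, let $w_l\sim\cN\big(0,\frac1d(I+\frac l{2p}A/\norm A_{op})\big)$, and put $\eta=h(x)/(2p\kappa\sqrt d)$. Then $\ip{w_l,x}$ has variance $1+l\eta\in[\frac12,\frac32]$. Therefore
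\[
\sum_{l=0}^k(-1)^{k-l}\binom kl\E\,\phi(\ip{w_l,x}+b)=\varphi_b^{(k)}(1)\,\eta^k+O(|\eta|^{k+1}).
\]
Summing over the monomials of $g$, we find that $f^*$ is within $O(d^{-1/2})$ in $L^2$ of a combination of $O(1)$ such expectations, with coefficients $O(d^{p/2})$. Replace each expectation by an average of $\Theta(d^{p+1})$ independent neurons. This adds $O(1/d)$ to the expected squared error. In Model W we also balance $|a_j|=\norm{u_j}$, and smoothing changes the output by $O(\tau d^{p/2})=O(d^{-1/2})$. So there is $\theta^\circ$ of width at most $d^{p+1}$ with $\mathrm{Pen}(\theta^\circ)\lesssim d^{p/2}$ and squared error $O(1/d)$. By Markov's inequality, $\cL(\theta^\circ)\lesssim d^{-1/2}$ with probability $1-o(1)$. Every global minimizer then has training error $O(d^{-1/2})$ and penalty $O(d^{p/2})$.

We use \cite[Theorem 1]{sst} in the following form. Suppose the square loss is bounded by $M$ on a class with worst-case Rademacher complexity $\mathfrak R$. Then, with probability $1-\delta$, every member has test error at most a constant times its training error plus $\tilde O(\mathfrak R^2)+O(M\log(1/\delta)/n)$. A network with penalty $B$ is $B$ times an absolutely convex combination of the functions $\sigma(\ip{u,\tx})/R(u)$, where $\norm u=1$ in Model W. These are bounded by $O(\sqrt d)$. They have Rademacher complexity $O(\sqrt{d/n})$, by contraction on each dyadic shell of $u$. With $B\lesssim d^{p/2}$ and $\norm{f^*}_\infty\lesssim d^{p/2}$, we get $M\lesssim d^{p+1}$ and $\mathfrak R^2\lesssim d^{p+1}/n$. Take $\delta=1/d$. \qed

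\subsection{Proofs of Theorems \ref{thm:relu} and \ref{thm:flow}}

\begin{lemma}\label{lem:gram}
Let $\phi\in L^2(\cN(0,1))$ be non-polynomial, $n\le d^p$ and $w\sim\cN(0,I/d)$. There is $c>0$ such that $G_\phi:=[\E_w\phi(\ip{w,x_i})\phi(\ip{w,x_l})]_{i,l}\succeq cI$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
We have $G_\phi=\sum_k\hat\phi_k^2[(\ip{x_i,x_l}/d)^k]_{i,l}$, a sum of positive semidefinite matrices. With probability $1-o(1)$, $|\ip{x_i,x_l}|/d\le d^{-1/3}$ for all $i\ne l$. Choose $k>3p$ with $\hat\phi_k\ne0$, and apply Gershgorin's theorem to that term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relu}]
(a) Put $r_i=(y_i-f(x_i))/n$. At a Clarke critical point there are $s_{ij}\in\partial\relu(z_{ij})$ such that $v_j=\sum_ir_is_{ij}\tx_i$ satisfies $\lambda_ju_j=a_jv_j$ and $\lambda_ja_j=\ip{v_j,u_j}$. For an active neuron this gives $|a_j|=\norm{u_j}$ and $\norm{v_j}=\lambda_j$. Also, $v_j$ is parallel to $u_j$, so it is orthogonal to all $\tx_i$ with $z_{ij}=0$. Let $\Pi_j$ project onto the orthogonal complement of these $\tx_i$. Then
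\[
\lambda_j=\Big\|\Pi_j\sum_{i:z_{ij}>0}r_i\tx_i\Big\|.
\]
Given the inputs, the right side is one of finitely many Lipschitz functions of $r\in\R^n$. A Lipschitz image of $\R^n$ in $\R^{n+1}$ is null. So for almost every $(\lambda_j)$, no $n+1$ neurons are active together. Then $\rk_q\le n$, and Lemmas \ref{lem:corr} and \ref{lem:criterion} apply.

(b) If $m\le n$, then again $\rk_q\le n$. Otherwise let $\phi_w=(\relu(\ip{w,x_i}))_i$ and $a(w)=\phi_w^TG_{\relu}^{-1}y$. Then $\E[a(w)\phi_w]=y$, and $\E[|a(w)|\norm w]\le(y^TG_{\relu}^{-1}y)^{1/2}\lesssim\norm y$ by Lemma \ref{lem:gram}. By Carath\'eodory's theorem, a network with $n+1$ neurons interpolates $y$ with path norm $O(\norm y)$. After balancing its weights and comparing objectives, every global minimizer has $\sum_j|a_j|\norm{u_j}\lesssim\norm y$. Applying Lemma \ref{lem:corr} to each neuron gives $|\ip{f,F_q}|\lesssim\norm y\,d^{-q/2}$. For $q\ge p$ this tends to zero in probability, as $\E\norm y^2\lesssim n=o(d^p)$.
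\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flow}]
We check the hypothesis of Lemma \ref{lem:criterion} for $q\ge p$. If $m\le d^{p-1}$, it follows from Lemma \ref{lem:corr}. If $\alpha\le d^{(p-1)/2}$, applying that lemma to each neuron gives $|\ip{f,F_q}|\lesssim\alpha d^{-q/2}\to0$.

In the remaining case $m\ge n^2d$ and $\alpha\ge n\sqrt d$. Give $U=(u_j)_j$ the norm $\norm U^2=\frac1m\sum_j\norm{u_j}^2$. This only rescales time. Let $\mathcal J(U)$ be the Jacobian of $U\mapsto(f(x_i))_i$. Then
\[
(\mathcal J\mathcal J^*)_{il}=\alpha^2\ip{\tx_i,\tx_l}\cdot\frac1m\sum_j\sigma'(z_{ij})\sigma'(z_{lj}).
\]
At initialization, the matrix of averages has expected squared Frobenius distance $O(n^2/m)=o(1)$ from $G_{\sigma'}$. The function $\sigma'$ is bounded and nonconstant, so Lemma \ref{lem:gram} applies. By the Schur product theorem, $\mathcal J\mathcal J^*\succeq c^2\alpha^2dI$ at $U_0$ with probability $1-o(1)$, for a constant $c>0$. Boundedness of $\sigma''$ gives $\norm{\mathcal J(U)-\mathcal J(U_0)}\lesssim\alpha d\sqrt n\,\norm{U-U_0}$. So the least singular value is at least $s:=c\alpha\sqrt d/2$ on a ball of radius $c'/\sqrt{nd}$ about $U_0$.

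The residual $\mathbf r=y-(f(x_i))_i$ starts at $y$, and $\dot U=\mathcal J^*\mathbf r$. Inside the ball,
\[
\frac d{dt}\norm{\mathbf r}=-\frac{\norm{\mathcal J^*\mathbf r}^2}{\norm{\mathbf r}}\le-s\norm{\dot U}.
\]
So the path has length at most $\norm y/s$ until it exits. With probability $1-o(1)$ we have $\norm y\le\sqrt{n\log d}$. Then $\norm y/s=o(1/\sqrt{nd})$, and the path never exits. Initially $f=0$. Apply Lemma \ref{lem:corr} to the difference between each neuron and its initial value, which has rank at most two. At all times,
\[
|\ip{f,F_q}|\lesssim d^{-q/2}\,\frac\alpha m\sum_j\norm{u_j-u_j(0)}\le d^{-q/2}\alpha\norm y/s\to0.\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:sep}}\label{app:sep}

By rotation invariance take $O=I$. Put $k=d/2$, $\zeta_i=x^{(i)}x^{(k+i)}$ and $H=\sum_{i\le k}\zeta_i$, so that $x^TAx=2H/\sqrt d$. Let $E_t=\sum_{|S|=t}\zeta^S$, where $S$ ranges over subsets of $[k]$. This is a spherical harmonic of degree $2t$.

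\begin{lemma}\label{lem:energy}
For large $d$ and even $t$ with $2\le t\le2d^{1/3}$, we have $\ip{f^*,E_t}^2/\norm{E_t}^2\ge c_1t^{-5/2}$, where $c_1>0$ is an absolute constant.
\end{lemma}

\begin{proof}
We have $f^*=(H+|H|)/\sqrt d-c_0$ and $\norm H^2=k\chi_2\asymp d$. The harmonic $E_t$ is orthogonal to $H$ and to constants. So it suffices to bound below the squared cosine of the angle between $|H|$ and $E_t$.

Both functions are positively homogeneous. A standard Gaussian vector equals $\varrho x$, with $\varrho>0$ independent of $x\sim\nu$. Passing to Gaussian inputs multiplies the cosine by $\E\varrho^{2+2t}/(\E\varrho^4\,\E\varrho^{4t})^{1/2}\le1$. It therefore suffices to treat Gaussian inputs. Then the $\zeta_i$ are independent, $\E H^2=k$, $\E E_t^2=\binom kt$, and
\[
\E e^{\mathrm i\omega\zeta_1}=(1+\omega^2)^{-1/2},\qquad\E[\zeta_1e^{\mathrm i\omega\zeta_1}]=\mathrm i\omega(1+\omega^2)^{-3/2}.
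\]
Using $|H|=\frac2\pi\int_0^\infty(1-\cos\omega H)\,\omega^{-2}d\omega$ and $1+\omega^2\le e^{\omega^2}$, we get for $|S|=t$ that
\[
\big|\E[|H|\zeta^S]\big|=\frac2\pi\int_0^\infty\omega^{t-2}(1+\omega^2)^{-\frac{k+2t}2}d\omega\ge\sqrt{\frac2\pi}\,(t-3)!!\,(k+2t)^{-\frac{t-1}2}.
\]
The expectation is the same for all $S$. Since $\binom kt\ge k(k-t)^{t-1}/t!$, the squared cosine is at least
\[
\frac2\pi\cdot\frac{((t-3)!!)^2}{t!}\Big(\frac{k-t}{k+2t}\Big)^{t-1}.
\]
The middle factor equals $\binom t{t/2}2^{-t}(t-1)^{-2}\gtrsim t^{-5/2}$. The last is at least $1-3t^2/k\ge\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
For a function $f$, define a square matrix of size $\binom kt$ by
\[
M_t(f)_{S,T}=\chi_{2t}^{-1/2}\ip{f,x^Sx^{k+T}},\qquad S,T\subseteq[k],\quad|S|=|T|=t.
\]
The entries, over all $t$, are coefficients in an orthonormal system. The target is unchanged when a pair $(x^{(i)},x^{(k+i)})$ changes sign, and when the pairs are permuted. Hence $M_t(f^*)=\mu_tI$, where $\mu_t^2\binom kt=\ip{f^*,E_t}^2/\norm{E_t}^2$.

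Let $f=f(\cdot;\theta)$ with $\theta$ stationary. By \eqref{eq:fh}, $M_t(f)$ has rank at most $\rk_t(\theta)$. For $q\le t\le2q$ and large $d$, Theorem \ref{thm:main} and $\binom kt\ge(d/2t)^t$ give
\[
\frac{\rk_t(\theta)}{\binom kt}\le5n\Big(\frac{12t}{\sqrt d}\Big)^t\le5\big(24\,d^{-1/24}\big)^t\le\frac12.
\]
So $M_t(f)$ vanishes on a subspace of at least half the dimension, and $\norm{M_t(f)-\mu_tI}_F^2\ge\frac12\mu_t^2\binom kt$. By Bessel's inequality and Lemma \ref{lem:energy},
\[
\norm{f-f^*}^2\ge\frac{c_1}2\sum_{q\le t\le2q,\ t\text{ even}}t^{-5/2}\ge c\,q^{-3/2}.
\]
For the last claim take $q=\lfloor d^{1/10}\rfloor$, so that $d^{q/8}\ge\exp(d^{1/10})$ for large $d$.
\end{proof}

\end{document}
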